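# Phase Transitions, Magnetic Billiards, and Curve Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The PHASE loss trains implicit representations whose limit is a set of least perimeter covering exactly half of a ball of radius $r$ around each data point. We ask whether this limit is a clean curve when the data are perfect, namely an entire smooth closed curve in the plane. The answer depends on the arithmetic of $r$, because a clean reconstruction must be an invariant curve of a magnetic billiard. Outside a set of radii whose measure vanishes to infinite order at $0$, we prove that such a curve exists and is the unique global minimizer. For generic data, however, these radii are nowhere dense. Arbitrarily close to each of them lie intervals of radii for which no graph over the data with slope at most $1/2$ satisfies the constraints. This obstruction persists for all sufficiently dense point clouds.

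## 1. Introduction

An implicit representation describes a shape as the zero level set of a function $u:\Omega\to\mathbb R$. To learn $u$ from raw data $\mathcal X$, Lipman (2021) introduced the PHASE loss

$$\mathcal F_\epsilon(u)=\lambda\,\mathbb E_{x\sim\mathcal X}\Big|\frac1{|B(x,r)|}\int_{B(x,r)}u\Big|+\int_\Omega\epsilon\|\nabla u\|^2+(1-|u|)^2 .$$

As $\epsilon\downarrow0$, its minimizers approach the occupancy function of a set of least perimeter among those that bisect every ball $B(x,r)$, $x\in\mathcal X$. The perimeter is meant to suppress spurious pieces of surface.

This characterization does not say what the limit set looks like. For a continuum of data, it does not even say that the constraints can be met. The goal of this paper is to answer the following question in the plane.

> *If $\mathcal X$ is a whole smooth closed curve and $r$ is small, is the PHASE limit a single smooth curve running alongside it?*

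There is no noise and no missing data, so one expects a positive answer. Instead, the constraints resonate with the length of the curve. Our contributions are:

1. **Feasibility.** The constraints can be met with finite perimeter for every small $r$.
2. **Clean limit for most radii.** For all small $r$ outside a very thin set, the minimizer is unique and is bounded by one smooth curve, whose bias we compute.
3. **Resonances.** For a generic data curve, the radii in (2) are nowhere dense, and intervals of radii with no clean reconstruction accumulate at $0$.
4. **Point clouds.** Both behaviors pass to dense finite samples.

## 2. Preliminaries

### 2.1 The limit problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. For $E\subset\Omega$, write $\mathrm{per}(E)$ for its perimeter in $\Omega$, $\partial^*E$ for its reduced boundary in $\Omega$, and $\mathbf n_E$ for its outer normal. Sets are identified up to measure zero. The *limit problem* is

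$$\min\big\{\mathrm{per}(E):\ |E\cap B(x,r)|=\pi r^2/2\ \text{ for all }x\in\mathcal X\big\}.\tag{1}$$

Theorem 2 of Lipman (2021) states that if $\lambda\epsilon^{-1/2}\to\infty$ and $\lambda\epsilon^{-1/4}\to0$, then $\epsilon^{-1/2}\mathcal F_\epsilon$ $\Gamma$-converges in $L^1$ to a constant multiple of the constrained perimeter in (1), with $u=1-2\cdot\mathbf 1_E$. When (1) is feasible, minimizers of $\mathcal F_\epsilon$ therefore converge along subsequences to solutions of (1).

We will also use the classical relative isoperimetric inequality: a set that bisects a disc of radius $r$ has perimeter at least $2r$ inside it.

### 2.2 Curves and sheets

Let $\Sigma\subset\Omega$ be a $C^\infty$ simple closed curve of length $L$. Let $x(s)$ be its counterclockwise arclength parametrization, with tangent $\tau$, inner normal $n$ and curvature $\kappa$. We use tubular coordinates $x(s)+t\,n(s)$ and write

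$$\mathcal N_a=\{|t|<a\},\qquad B_s=B(x(s),r),\qquad A_E(s)=|E\cap B_s|.$$

A set is *bisecting* if $A_E\equiv\pi r^2/2$.

A *sheet* is a graph $t=h(s)$ with $|h|\le r$ and Lipschitz constant at most $1/2$. It is *smooth* if $h\in C^\infty$ and $|h'|<1/2$, and *bisecting* if its interior is. Sheets are our notion of a clean reconstruction.

Throughout, $r<r_*(\Sigma):=c_*\min\{\mathrm{reach}(\Sigma),\mathrm{dist}(\Sigma,\partial\Omega)\}$, where $c_*$ is a small absolute constant. After dilation by $1/r$, the tubular coordinates near $B_s$ are then $C^1$-close to Cartesian ones. We record three elementary facts.

- For $y\in\mathcal N_r$, the set $\{s:y\in B_s\}$ is an interval $(s_-(y),s_+(y))$. Indeed, $|y-x(s)|^2$ is strictly convex in $s$ on the arc where it is less than $9r^2$.
- A bisecting sheet has $|h|\le0.6r$. Otherwise $|h|>0.09r$ across some $B_s$, and that disc is not bisected.
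- The set $\partial B_s\cap\mathcal N_{0.7r}$ consists of a back arc and a front arc, on which $|dt/ds|\ge0.9$.

Hence a bisecting sheet crosses each of these arcs exactly once, at an angle bounded below. In particular, $s_-$ and $s_+$ are both global coordinates on it.

## 3. Method

### 3.1 The constraints as a billiard

Parametrize the front and back halves of $\partial B_s$ by

$$Y_\pm(s,p)=x(s)+r\big(\pm\sqrt{1-p^2}\,\tau(s)+p\,n(s)\big),\qquad -1<p<1,$$

and set $T_r=Y_-^{-1}\circ Y_+$ and $\mathcal M=Y_+\circ Y_-^{-1}$.

The map $\mathcal M$ reflects $y$ in the normal line to $\Sigma$ at $s_+(y)$, and we say that $y$ *bounces* at $s_+(y)$. Note that $s_-(\mathcal My)=s_+(y)$. This is the magnetic billiard map of the table $\Sigma$ with Larmor radius $r$, written on the centers of the Larmor circles.

**Lemma 1.**

*(a) The maps $Y_\pm$ are diffeomorphisms onto $\mathcal N_r$ with Jacobian $r$. The maps $T_r$ and $\mathcal M$ preserve area, and $T_r$ preserves $\oint p\,ds$ on closed curves.*

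*(b) If a graph $p=P(s)$ is $T_r$-invariant and $E$ is the interior of its image under $Y_+$, then $A_E$ is constant.*

*(c) Every bisecting sheet is $\mathcal M$-invariant, and $\mathcal M$ preserves its orientation.*

*Proof.* The equation $y=Y_\pm(s,p)$ holds for some $p$ exactly when $s=s_\mp(y)$, so $Y_\pm$ are bijections. Since $\partial_sY_\pm-\tau$ is parallel to $\partial_pY_\pm$, the Jacobian equals $\det(\tau,\partial_pY_\pm)=r$. Both maps send the end $p=1$ to the inner boundary of $\mathcal N_r$. Thus $T_r$ preserves the area above a circle $p=\text{const}$, and the closed form $T_r^*(p\,ds)-p\,ds$ is exact. This proves (a).

Counting the points that enter and leave the moving disc gives

$$A_E'(s)=r\int_{-1}^1\big(\mathbf 1_E(Y_+(s,p))-\mathbf 1_E(Y_-(s,p))\big)\,dp .$$

In (b), both indicators equal $\mathbf 1_{p>P(s)}$. In (c), let $Y_\pm(s,P_\pm(s))$ be the two crossings. Then $0=A_E'=r(P_--P_+)$, so $\mathcal M$ takes the back crossing to the front one. ∎

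### 3.2 Minimal perimeter solutions

Let $\mathcal X=\Sigma$.

**Theorem 1.** *For every sufficiently small $r$ there is a bisecting set bounded by three smooth curves, of total length $3L+O(r)$. In particular, (1) has a minimizer.*

**Theorem 2.** *For every integer $\nu\ge2$ there is a set of radii $\mathcal R_\nu$ with*

$$|(0,\rho)\setminus\mathcal R_\nu|=O(\rho^{\nu+1})\qquad(\rho\downarrow0)$$

*such that, for $r\in\mathcal R_\nu$, the minimizer of (1) is unique up to complementation. Its boundary is a smooth sheet, and*

$$h=-\frac{r^2}{6}\kappa+O(r^4),\qquad \mathrm{per}=L+\frac{r^2}{6}\int_\Sigma\kappa^2+O(r^4).\tag{2}$$

In particular, the minimal perimeter reconstruction is longer than the data curve.

**Intuition and proof idea.** To leading order, the constraints read $\int_{s-r}^{s+r}h=-\kappa r^3/3$. Solving this in Fourier series requires dividing by $\sin(2\pi jr/L)$, which is a small divisor problem. Section 6 solves the nonlinear version by a KAM argument.

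The same small divisors govern the Lagrange multiplier of the constraints. Section 7 constructs this multiplier and uses it to compare the invariant curve with every set of finite perimeter.

### 3.3 Resonant radii

Call $r<r_*(\Sigma)$ *obstructed* if no sheet is bisecting. By the Arzelà–Ascoli theorem, the obstructed pairs $(\Sigma,r)$ form an open set.

**Theorem 3.** *For $\Sigma$ in a residual set in the $C^\infty$ topology, every radius that admits a smooth bisecting sheet is a limit of obstructed radii. Consequently, the radii for which some minimizer of (1) is bounded by a smooth sheet are nowhere dense, and there are intervals of obstructed radii arbitrarily close to $0$.*

For such $\Sigma$, an arbitrarily small change of $r$ replaces the minimizer of Theorem 2, a graph of slope $O(r^2)$, by one that is not even a graph of slope $1/2$. Some genericity is needed: a round circle has a concentric bisecting sheet for every small $r$.

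**Proof idea.** A small change of the data and radius makes the dynamics on the sheet consist of saddles joined by connecting orbits. A second change breaks the connections. Poincaré recurrence then shows that no other sheet takes over. The proof is in Section 8.

### 3.4 Point clouds

**Corollary 4.** *Let $r$ be small enough for Theorem 1, and let $\mathcal X_k\subset\Sigma$ be finite sets converging to $\Sigma$ in Hausdorff distance.*

*(a) If $r\in\mathcal R_\nu$, the minimizers of (1) for $\mathcal X_k$ converge in $L^1$, up to complementation, to the set in Theorem 2.*

*(b) If $r$ is obstructed and $k$ is large, no sheet satisfies the constraints of $\mathcal X_k$. For each such $k$, with $\lambda$ as in Section 2.1 and $\epsilon$ small, no minimizer $u_\epsilon$ of $\mathcal F_\epsilon$ has $\{u_\epsilon<0\}$ equal to one side of a sheet.*

*Proof.* The functions $A_E$ are uniformly Lipschitz. Hence an $L^1$ limit of sets feasible for $\mathcal X_k$ is bisecting.

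In (a), the minimal perimeters are at most the one for $\Sigma$. By compactness and lower semicontinuity, every subsequence has a limit point that is a minimizer for $\Sigma$.

Both claims in (b) follow by contradiction from the compactness of the family of sheets, first as $k\to\infty$ and then as $\epsilon\downarrow0$. ∎

## 4. Previous work

**Implicit representations.** Problem (1) is due to Lipman (2021). Wang et al. (2024) examine the weighting of the PHASE reconstruction term, and Feng, Gkioulekas and Crane (2026) revisit the link between phase fields and distance. We know of no earlier analysis of (1) for a continuum of data. The constraint says that $\Sigma$ lies in the median level set of the blurred shape, and $r^2/6$ is the familiar coefficient relating the median filter to curvature motion.

**Magnetic billiards.** These were introduced by Robnik and Berry (1985). The area-preserving map $\mathcal M$ appears in Bialy and Mironov (2016) and in Bialy, Mironov and Shalom (2020), who relate special invariant curves to floating bodies. Lemma 1(b,c) is the analogue of the area construction for outer billiards (Tabachnikov, 2005).

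Berglund and Kunz (1996) expand the map for small $r$ and obtain invariant curves from Moser's twist theorem. Their argument excludes a neighborhood of $p=0$, where the twist vanishes. The bisecting curve lies in that neighborhood, and it must also cut off a prescribed area.

**Techniques.** Using a parameter in place of twist is a known device (Delshams and de la Llave, 2000). Our Newton step uses the moving frame of de la Llave et al. (2005) in a Nash–Moser iteration with quadratic error (Zehnder, 1975). The excess in Section 7 is the relative energy used by Fischer et al. (2020). Breaking saddle connections is a classical genericity argument (Robinson, 1970). Here only the table may be perturbed, and all competing sheets must be excluded at once.

## 5. Conclusions

On perfect planar data, PHASE has a unique clean limit for almost all small radii, in the sense of density. For generic data, those radii nevertheless form a nowhere dense set.

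These results concern exact minimizers of the ball-average loss, without the optional gradient terms. They do not determine the size of the defect at an obstructed radius, nor whether it is an extra component, a fold, or a steep stretch. That question remains open, as does the case of surfaces in $\mathbb R^3$.

---

## 6. Invariant curves

In Sections 6 and 7 we scale so that $L=1$. Constants may depend on $\Sigma$ and $\nu$.

### 6.1 The map for small $r$

Write $Y_+(s,p)=x(s)+r\mathbf e$ and $T_r(s,p)=(s+r\Lambda,\tilde p)$. With $\bar\tau=\int_0^1\tau(s+r\Lambda u)\,du$,

$$\Lambda|\bar\tau|^2=2\bar\tau\cdot\mathbf e,\qquad \tilde p=(\mathbf e-\Lambda\bar\tau)\cdot n(s+r\Lambda).$$

By the implicit function theorem, $\Lambda$ is smooth in $(r,s,\mathbf e)$, including at $r=0$, where it equals $2\sqrt{1-p^2}$. Expanding gives

$$\tilde p=p+r\Lambda\kappa\big(\Lambda/2-\sqrt{1-p^2}\big)+O(r^2)=p+O(r^2).$$

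Hence

$$T_r=\mathrm{id}+rX(r,\cdot),\qquad X\text{ smooth},\qquad X(0,s,p)=\big(2\sqrt{1-p^2},\,0\big).$$

Define

$$\Phi(r,s,p)=\int_p^1\Lambda\,dp,\qquad a(p)=\Phi(0,s,p)=\int_p^12\sqrt{1-u^2}\,du.$$

The function $\Phi$ is smooth for $|p|<1$, as one sees by integrating in the angle of $\mathbf e$. For $E$ as in Lemma 1(b), Fubini's theorem gives

$$A_E\equiv\int_{E\cap\mathcal N_r}(s_+-s_-)\,dy=r^2\int_0^1\Phi(r,s,P(s))\,ds.\tag{3}$$

### 6.2 Curves with prescribed area

Let

$$\mathcal D=\{\alpha>0:\ \mathrm{dist}(j\alpha,\mathbb Z)\ge\alpha j^{-\nu}\text{ for all }j\ge1\}.$$

If $\alpha<\rho<1/2$ and $|j\alpha-l|<\alpha j^{-\nu}$, then $1\le l\le2j\rho$. Each such pair $(j,l)$ excludes length at most $2\rho j^{-\nu-1}$. Summing over $j\ge1/(2\rho)$ gives

$$|(0,\rho)\setminus\mathcal D|\le C\rho^{\nu+1}.\tag{4}$$

The parameters are $(\alpha,q)\in(\mathcal D\cap(0,\rho])\times[-\frac12,\frac12]$, with distance $|\alpha-\alpha'|/\rho+|q-q'|$. For a family of functions of $\theta\in\mathbb R/\mathbb Z$, let $\|\cdot\|_k$ be its supremum plus its Lipschitz constant, as a map from the parameters to $C^k$. The usual product, composition and interpolation inequalities hold for these norms, uniformly in $\rho$.

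Put $\omega_0(q)=1/(2\sqrt{1-q^2})$, and let $\langle\cdot\rangle$ denote the mean in $\theta$.

**Proposition 5.** *For small $\rho$ there are curves $K=(S,P)=(\theta,q)+U(\theta)$ and radii $r=\alpha(\omega_0(q)+\omega)$ such that*

$$T_r(K(\theta))=K(\theta+\alpha),\qquad\langle\Phi(r,K)S'\rangle=a(q),$$

*and $\|(U,\omega)\|_k\le C_k\rho$ for every $k$.*

*Proof.* **Setup.** Write $f^+=f(\cdot+\alpha)$ and

$$D_\alpha f=\frac{f^+-f}{\alpha}=\int_0^1f'(\cdot+u\alpha)\,du.$$

Both operations lose at most two derivatives in our norms.

Let $D_\alpha^{-1}$ annihilate constants and multiply the $j$-th Fourier mode by $\alpha/(e^{2\pi ij\alpha}-1)$. On $\mathcal D$ this multiplier has modulus at most $|j|^\nu$. Its reciprocal is $Cj^2$-Lipschitz in $\alpha$, so the multiplier is $C|j|^{2\nu+2}$-Lipschitz. Therefore, uniformly in $\rho$,

$$\|D_\alpha^{-1}f\|_k\le C_k\|f\|_{k+2\nu+4}.\tag{5}$$

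For $z=(U,\omega)$, define $G(z)=(e,e_0)$ by

$$e=\frac{T_r\circ K-K^+}{\alpha}=(\omega_0+\omega)X(r,K)-(1,0)-D_\alpha U,\qquad e_0=\langle\Phi(r,K)S'\rangle-a(q).$$

By Section 6.1, $\|G(0)\|_k\le C_k\rho$. Below, $m=m(\nu)$ is a large fixed integer and $\rho+\|z\|_m$ is assumed small.

**Linearization.** Let

$$M=\begin{pmatrix}S'&0\\P'&1/S'\end{pmatrix},\qquad (M^+)^{-1}\,dT_r(K)\,M=I+\alpha H .$$

The matrix $H=(M^+)^{-1}\big((\omega_0+\omega)\,dX\,M-D_\alpha M\big)$ is bounded. Differentiating the definition of $e$ shows that its first column is $(M^+)^{-1}e'$. Also $\det(I+\alpha H)=1$, so $H_{22}=-H_{11}-\alpha\det H$. Thus $H_{11}$, $H_{21}$ and $H_{22}$ are $O(\|e\|_1)$.

Put $b=H_{12}$, $f=(M^+)^{-1}e$ and $c=(M^+)^{-1}\partial_rT_r(K)$. For a variation $v=(M\zeta,\dot\omega)$ with $\zeta=(\xi,\eta)$,

$$(M^+)^{-1}\dot e=H\zeta-D_\alpha\zeta+c\,\dot\omega,\qquad \dot e_0=-\langle\Lambda\eta\rangle+\alpha\langle\partial_r\Phi\,S'\rangle\dot\omega .$$

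The second identity uses integration by parts, $\partial_p\Phi=-\Lambda$, and $\det(K',M\zeta)=\eta$. We choose

$$\eta=\bar\eta+D_\alpha^{-1}(f_2+c_2\dot\omega),\qquad \xi=D_\alpha^{-1}(f_1+b\eta+c_1\dot\omega),$$

where the constants $\bar\eta,\dot\omega$ solve $\langle f_1+b\eta+c_1\dot\omega\rangle=0$ and $\dot e_0=-e_0$. By (5), the matrix of this $2\times2$ system is within $O(\rho+\|z\|_m)$ of

$$\begin{pmatrix}\langle b\rangle&2\sqrt{1-q^2}\\-2\sqrt{1-q^2}&0\end{pmatrix}.$$

It is therefore uniformly invertible, whether or not the twist $\langle b\rangle$ vanishes. With this choice of $v$,

$$(M^+)^{-1}(e+\dot e)=\big(H_{11}\xi,\ \ H_{21}\xi+H_{22}\eta+\langle f_2\rangle+\langle c_2\rangle\dot\omega\big).$$

It remains to bound the two means. By Lemma 1(a), $\oint p\,ds$ takes the same value on $T_r\circ K=K^++\alpha e$ as on $K^+$. Expanding this identity, and separately differentiating it in $r$, gives

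$$\langle f_2\rangle=-\alpha\langle e_2e_1'\rangle,\qquad\langle c_2\rangle=-\alpha\big\langle\det(e',\partial_rT_r(K))\big\rangle .$$

So the whole residual is quadratic in $G$. Together with (5) and the product and composition inequalities, this yields

$$\|G\|_k+\|v\|_k\le C_k(\rho+\|z\|_{k+m}),\qquad\|v\|_2\le C\|G\|_m,\qquad\|G+dG\,v\|_0\le C\|G\|_m^2.\tag{6}$$

In addition, $\|dG\,u\|_0\le C\|u\|_2$, and the second-order Taylor remainder of $G$ is at most $C\|u\|_2^2$ in $\|\cdot\|_0$.

**Iteration.** Take standard smoothing operators $J_N$, satisfying

$$\|J_Nu\|_{k+l}\le C_{k,l}N^l\|u\|_k,\qquad \|u-J_Nu\|_k\le C_{k,l}N^{-l}\|u\|_{k+l}.$$

Set $N_j=2^{(3/2)^j}$, $z_0=0$ and $z_{j+1}=z_j+J_{N_j}v_j$, where $v_j=v(z_j)$ and $G_j=G(z_j)$.

By (6), step $j$ multiplies $\rho+\|z_j\|_{k+m}$ by at most $C_kN_j^m$. Since $\prod_{i<j}N_i\le N_j^2$, as long as the iterates stay small we have

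$$\|G_j\|_k+\|v_j\|_k\le C_k\rho N_j^{3m}\qquad\text{for all }k.\tag{7}$$

We prove by induction that $\|G_j\|_0\le A\rho N_j^{-6m}$ for a large constant $A$. Interpolating with (7) at $k=10m$ gives $\|G_j\|_m+\|v_j\|_2\le CA\rho N_j^{-5m}$. Interpolating once more gives $\|v_j\|_k\le C_kA\rho N_j^{-m}$. Hence $\|z_{j+1}\|_k\le C_kA\rho$, and the iterates stay small. Finally,

$$\|G_{j+1}\|_0\le C\|G_j\|_m^2+C\|v_j-J_{N_j}v_j\|_2\le(CA^2\rho+C)\,\rho N_j^{-9m}.$$

Since $N_j^{-9m}=N_{j+1}^{-6m}$, choosing $A$ large and then $\rho$ small closes the induction. The $z_j$ converge in every norm to the required solution. ∎

Extend $\omega$ to $[0,\rho]\times[-\frac12,\frac12]$, keeping its supremum and Lipschitz bounds. The function $R(\alpha,q)=\alpha(\omega_0+\omega)$ is then $1$-Lipschitz in $\alpha$.

### 6.3 Proof of Theorem 1

Take $\rho=3r$. For each $q$, the intermediate value theorem gives $\alpha(q)\in[r,3r]$ with $R(\alpha(q),q)=r$.

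On each of the intervals $\pm[\frac18,\frac12]$ we have $|\omega_0'|\ge\frac1{16}$, and hence $|q-q'|\le C|\alpha(q)-\alpha(q')|/r$. By (4), $\alpha(q)\in\mathcal D$ for all $q$ in these intervals, except for a set of outer measure $O(r^\nu)$.

For $\zeta\in[0.3,0.4]$, define $q_1,q_2,q_3$ by

$$a(q_i)-\pi/2=-\zeta,\ \zeta,\ 2\zeta\quad\text{respectively}.$$

These heights lie in the above intervals and are bi-Lipschitz functions of $\zeta$. So for some $\zeta$, all three $\alpha(q_i)$ belong to $\mathcal D$.

Proposition 5 now gives three disjoint invariant graphs for the same radius $r$. Their images under $Y_+$ have length $1+O(r)$ and interiors $E_1\subset E_2\subset E_3$. By (3), the set $E_1\cup(E_3\setminus E_2)$ has

$$A\equiv r^2(\pi/2-\zeta+2\zeta-\zeta)=\pi r^2/2.$$

A minimizer exists by the direct method. ∎

### 6.4 The radii $\mathcal R_\nu$

Take $q=0$, so that $a(q)=\pi/2$. The image of $[\rho/4,\rho]$ under $R(\cdot,0)$ contains $[\rho/6,\rho/3]$. Define

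$$\mathcal R_\nu=\bigcup_{\rho}\ R(\mathcal D\cap[\rho/4,\rho],0)\cap[\rho/6,\rho/3],$$

where the union is over sufficiently small dyadic $\rho$. The measure bound in Theorem 2 follows from (4), because $R$ is $1$-Lipschitz.

For $r\in\mathcal R_\nu$, let $\gamma$ be the curve $y(\theta)=Y_+(K(\theta))$, and let $E_0$ be its interior. By (3), $E_0$ is bisecting. The coordinate $t$ of $Y_+(s,p)$ equals $rp$ plus $r^2$ times a smooth function. Hence $\gamma$ is a smooth sheet with $\|h\|_{C^k}\le C_kr^2$.

In the Cartesian frame at $x(s)$, the curve $\gamma$ is the graph over $|u|\le r$ of

$$h(s)+\kappa(s)u^2/2+(\text{odd terms})+O(r^4).$$

Bisection gives $2rh+\kappa r^3/3=O(r^5)$. Substituting into the length $\int\sqrt{(1-\kappa h)^2+h'^2}\,ds$ proves (2).

## 7. Minimal perimeter

To finish Theorem 2, let $E$ be bisecting with $\mathrm{per}(E)\le\mathrm{per}(E_0)\le1+Cr^2$. We show that $E$ or its complement equals $E_0$.

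We will slice along level curves of a distance function. A slice is *full*, *empty* or *mixed* according to whether $E$ covers almost all of it, almost none of it, or neither. By the coarea formula, the mixed levels have measure at most the integral over $\partial^*E$ of the absolute component of $\mathbf n_E$ along the slices.

**Step 1: rough location.** Let $\ell(y)=|\{s:y\in B_s\}|$. For $y=x(s)+tn(s)\in\mathcal N_r$ and $|u|\le2r$,

$$|x(s+u)-y|^2=t^2+\big(1-\kappa t+O(r^2)\big)u^2.$$

Thus $\ell\le2\sqrt{r^2-t^2}\,(1+C|t|+Cr^2)$. Writing $|t|=\mathrm{dist}(y,\Sigma)$, it follows that on all of $\Omega$

$$\ell\le2r\Big(1+Cr^2-\tfrac14\min\{1,t^2/r^2\}\Big).$$

Integrating the relative isoperimetric inequality over $s$ gives $\int_{\partial^*E}\ell\ge2r$. Therefore $\int_{\partial^*E}\min\{1,t^2/r^2\}\le Cr^2$, and

$$\mathcal H^1\big(\partial^*E\cap\{|t|\ge r^{5/4}\}\big)\le Cr^{3/2}.$$

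Consider the annulus $r^{5/4}<t<3r$. A positive measure of its slices are not mixed, and the measure of the slice of $E$ has total variation at most $Cr^{3/2}$. Hence $\mathbf 1_E$ equals a constant there, outside a set of area $Cr^{5/2}$. The same holds for $-3r<t<-r^{5/4}$.

The two constants differ, since otherwise $\mathbf 1_E$ would be constant on $B_s$ outside a set of area $Cr^{9/4}$. Replacing $E$ by its complement if necessary,

$$\big|(E\triangle E_0)\cap\{r^{5/4}<|t|<3r\}\big|\le Cr^{5/2}.\tag{8}$$

**Step 2: the excess.** Let $(\sigma,d)$ be tubular coordinates for $\gamma$, with $\sigma$ arclength and $d>0$ outside. Choose a smooth $0\le\chi\le1$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Set

$$\mathbf v=\chi(d/r)\nabla d,\qquad\mathcal E(Q)=\int_{\partial^*E\cap Q}(1-\mathbf v\cdot\mathbf n_E)\ \ge 0.$$

The divergence theorem gives

$$\mathrm{per}(E)-\mathrm{per}(E_0)=\mathcal E(\Omega)+\int(\mathbf 1_E-\mathbf 1_{E_0})\,\mathrm{div}\,\mathbf v.\tag{9}$$

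We have $|\mathrm{div}\,\mathbf v|\le C$ for $|d|\le r$, and $|\mathrm{div}\,\mathbf v|\le C/r$ everywhere. So (8) and (9) imply $\mathcal E(\Omega)\le Cr^{5/4}$.

**Step 3: the Lagrange multiplier.** Let $k(\theta)$ be the curvature of $\gamma$ at $y(\theta)$. Define a function $\mu$ on $\Sigma$ by

$$\mu(S(\theta))\,S'(\theta)=\alpha^{-1}\big(\langle k\rangle+(D_\alpha^{-1}k)'(\theta)\big).$$

All derivatives of $k$ are bounded uniformly in $r$, and $\alpha\in\mathcal D$. Hence $|\mu|\le C/r$.

Put $g(y)=\int\mu(s)\mathbf 1_{B_s}(y)\,ds$. Since $s_-(y(\theta))=S(\theta)$ and $s_+(y(\theta))=S(\theta+\alpha)$, we get $g=k=\mathrm{div}\,\mathbf v$ on $\gamma$. Also $|g|\le C$. On $\mathcal N_{r/2}$ we have $|\nabla s_\pm|\le2$, and so $|\nabla g|\le C/r$.

Both $E$ and $E_0$ are bisecting, so $\int(\mathbf 1_E-\mathbf 1_{E_0})g=0$. With $\psi=\mathrm{div}\,\mathbf v-g$, identity (9) yields

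$$\mathcal E(\Omega)\le\int_{E\triangle E_0}|\psi|.\tag{10}$$

Here $\psi$ is supported in $\{|d|<2r\}$. It satisfies $|\psi|\le C/r$ everywhere, and $|\psi|\le C|d|/r$ for $|d|\le r/4$.

**Step 4: the excess controls the height.** Consider a cell $Q=\{|\sigma-\sigma_0|<2r,\ |d|<2r\}$. It contains a disc $B_s$, which in turn contains $\{|\sigma-\sigma_0|<r/2,\ |d|<r/2\}$. Fix $\beta$ with $\mathcal E(Q)<\beta\le C'r^{5/4}$.

The field $\mathbf v$ has no flux through $\partial Q$, so

$$\mathcal H^1(\partial^*E\cap Q)=\mathcal E(Q)+\int_{E\cap Q}\mathrm{div}\,\mathbf v\le Cr.$$

The integrand $1-\mathbf v\cdot\mathbf n_E$ is at least half the square of the component of $\mathbf n_E$ along the slices $d=\text{const}$. By Cauchy–Schwarz, the mixed levels in $Q$ have measure at most

$$V:=C_1\sqrt{r\beta}\le Cr^{9/8}.$$

The same integrand is at least $1$ where $\mathbf n_E\cdot\nabla d\le0$. Hence the $\sigma$-measure $m(d)$ of the slice of $E$ has positive variation at most $2\beta$. That is,

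$$m(d')\le m(d)+2\beta\qquad\text{for a.e. }d<d'.\tag{11}$$

Choose a typical level $d_1\in(V,3V)$ that is not mixed, and suppose it is full. By (11), each lower slice is either full, or mixed and missing $\sigma$-measure at most $2\beta$. So $E$ misses area at most $4\beta V$ below $d_1$. Since $\beta\ll r$, this gives the contradiction

$$0=\int_{B_s}(\mathbf 1_E-\mathbf 1_{E_0})\ge\tfrac12rV-4\beta V>0 .$$

Thus $d_1$ is empty, and (11) shows that $E\cap Q$ has area at most $4\beta V$ above $d_1$. The symmetric argument below $\gamma$ gives

$$\big|(E\triangle E_0)\cap Q\cap\{|d|>3V\}\big|\le8\beta V.$$

Consequently,

$$\int_{(E\triangle E_0)\cap Q}|\psi|\le CV^2+C\beta V/r\le Cr^{1/8}\beta.$$

**Step 5: conclusion.** Let $\beta\downarrow\mathcal E(Q)$, and sum over a cover of $\{|d|<2r\}$ by cells with overlap at most two. By (10),

$$\mathcal E(\Omega)\le Cr^{1/8}\,\mathcal E(\Omega),$$

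so $\mathcal E(\Omega)=0$ for small $r$. Step 4 then shows that $E=E_0$ in $\{|d|<2r\}$. Moreover, $E$ has no perimeter where $\mathbf v=0$. Since $\Omega$ is connected, $E=E_0$. This proves Theorem 2. ∎

## 8. Resonances

We show that every pair $(\Sigma,r)$ with a smooth bisecting sheet $\gamma$ is a limit of obstructed pairs. Write $\phi=\mathcal M|_\gamma$.

### 8.1 Creating saddles

**Lemma 6.** *After an arbitrarily small $C^\infty$ change of $(\Sigma,\gamma,r)$ that keeps $\gamma$ a smooth bisecting sheet, $\phi$ has periodic points and all of them are hyperbolic.*

*Proof.* We regard $\gamma$ and $r$ as the independent variables. Let $E$ be the interior of $\gamma$, and write the crossings of $\partial B_s$ with $\gamma$ as

$$y_\pm=x+r\mathbf e_\pm,\qquad\mathbf e_\pm=\pm\sqrt{1-P^2}\,\tau+Pn .$$

The function $x\mapsto|E\cap B(x,r)|$ is smooth near $\Sigma$, and its gradient on $\Sigma$ is $2r\sqrt{1-P^2}\,n\ne0$. Hence, for every nearby $(\gamma,r)$, its level set at $\pi r^2/2$ is a nearby data curve over which $\gamma$ is a smooth bisecting sheet.

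*Monotonicity in $r$.* Fix $\gamma$ and $y_-$, and differentiate in $r$. The arc of the circle inside $E$ has length $r(\pi-2\arcsin P)$, so bisection gives $n\cdot\dot x=\arcsin P/\sqrt{1-P^2}$. Adding the derivatives of $|y_\pm-x|=r$ gives

$$\mathbf e_+\cdot\dot y_+=2+2P\,n\cdot\dot x\ge2 .$$

So $\partial_r\phi>0$. The rotation number of such a family is continuous, and it is strictly increasing wherever it is irrational. We may therefore assume that it is a reduced fraction $j/N$.

In a lifted arclength coordinate, put $F_r(\sigma)=\phi^N(\sigma)-\sigma-j|\gamma|$. This function has a zero, and $\partial_rF_r>0$. If $F_r\not\equiv0$, then $F_{r'}$ changes sign for all $r'$ close to $r$ on one side. By Sard's theorem, its zeros are simple for almost every such $r'$, and we are done.

*The case $F_r\equiv0$.* For $y\in\gamma$, write $x_\pm=x(s_\pm(y))$. There is a point $y$ for which $x_-,y,x_+$ are not collinear. Otherwise every $y$ would be the midpoint of a chord of $\Sigma$, so $E\subset\mathrm{conv}\,\Sigma$. Then $E$ would cover less than half of the disc centered at a point of $\Sigma$ farthest from the origin.

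Let $\mathbf t$ be the unit tangent of $\gamma$. Differentiating $|y_\pm-x|=r$ in $s$ gives

$$\phi'(y_-)=-\frac{\mathbf e_-\cdot\mathbf t(y_-)}{\mathbf e_+\cdot\mathbf t(y_+)}.$$

So $(\phi^N)'(y)$ depends on $\mathbf t(y)$ through the factor

$$\frac{\mathbf t(y)\cdot(x_+-y)}{\mathbf t(y)\cdot(y-x_-)},$$

which changes when $\mathbf t(y)$ is rotated.

Write $\gamma$ near $y$ as a Cartesian graph with $y$ at $0$. Add a small multiple of an odd function $\varphi$ with small support, $\varphi'(0)=1$ and $\int_0^\infty\varphi=0$. This rotates $\mathbf t(y)$ and adds no signed area on either side of $y$. The discs along the orbit of $y$ remain bisected, with the same crossings. The orbit therefore stays periodic, while its multiplier is no longer $1$. We are now in the previous case. ∎

### 8.2 Breaking all sheets

**Lemma 7.** *Under the conclusion of Lemma 6, there are curves arbitrarily close to $\Sigma$ for which $r$ is obstructed.*

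*Proof.* Choose one point $z_i$ from each of the finitely many periodic orbits of $\phi$. All of them have period $N$. Since $\mathcal M$ preserves area and orientation, each $z_i$ is a saddle of $\mathcal M^N$ with positive eigenvalues. Call its local stable or unstable manifold *transversal* if $ds_+\neq0$ along it at $z_i$. The one contained in $\gamma$ is transversal.

**The perturbation.** Choose a closed parameter interval $J_i$ just to the right of $s_+(z_i)$ and not containing it. Take it so short that, on each transversal manifold of $z_i$, the piece $C$ bouncing in $J_i$ is disjoint from $\mathcal M^NC$. If the intervals are close enough to the points $s_+(z_i)$, the backward iterates of an unstable piece never bounce in any $J_l$. The same holds for the forward iterates of a stable piece.

Let $\Sigma_\delta$ be the curve

$$x(s)+\sum_i\delta_i\chi_i(s)\,n(s),$$

where $\chi_i$ is supported in the interior of $J_i$, with $\chi_i=0$ and $\chi_i'=1$ at its midpoint. We keep $s$ as the parameter, and write $\mathcal M_\delta$ for the billiard map.

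Let $\delta$ be small and $y\in\mathcal N_{0.7r}$. Whether $s_\pm(y)\in J_i$ does not depend on $\delta$. If $y$ bounces in $J_i$, then $\mathcal M_\delta y$ depends only on $\delta_i$. If $y$ bounces in no $J_i$, then $\mathcal M_\delta y=\mathcal My$.

**Claim A.** *For small $\delta$, every bisecting sheet of $\Sigma_\delta$ contains some $z_i$.*

Consider an arc of $\gamma$ between consecutive periodic points. Its orbit meets just one of the pieces $C\subset\gamma$, and that piece is disjoint from $\phi^NC$. So the arc contains a point $y$ whose whole orbit avoids the intervals $J_i$.

Let $z$ be the repelling end of the arc. For a fixed large $k$, the subarc from $z$ to $\phi^{-kN}y$ has an unperturbed backward orbit. Its image under $\mathcal M_\delta^{kN}$ joins $z$ to $y$ inside the unstable manifold of $z$. In the same way, we join $y$ to the attracting end inside its stable manifold.

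Doing this on every arc gives closed curves $\gamma_\delta$ that converge uniformly to $\gamma$. Each point of $\gamma_\delta$ is forward or backward asymptotic to the orbit of some $z_i$.

Suppose that, along a sequence $\delta\to0$, there are bisecting sheets $\Gamma_\delta$ containing no $z_i$. Being closed and invariant, $\Gamma_\delta$ is disjoint from $\gamma_\delta$, which therefore lies on one side of it. A subsequential limit $\Gamma_0$ is a bisecting sheet lying weakly on one side of $\gamma$. Since both bisect every disc, $\Gamma_0=\gamma$.

In the coordinate $s_+$, the circle maps on $\Gamma_\delta$ now converge uniformly to $\phi$. Since $F_r$ changes sign at $z_1$, the sheets $\Gamma_\delta$ contain fixed points of $\mathcal M_\delta^N$ tending to $z_1$. In a fixed neighborhood of $z_1$ this map equals $\mathcal M^N$, whose only fixed point there is $z_1$. This contradiction proves Claim A.

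**Claim B.** *For each $i$, the small $\delta$ for which some bisecting sheet contains $z_i$ form a null set.*

This set is closed, by the Arzelà–Ascoli theorem. By Fubini's theorem, we may fix $\delta_l$ for $l\ne i$ and vary only $\delta_i$.

Let $\Gamma$ be such a sheet. On $\Gamma$, the map $\mathcal M_\delta^N$ preserves orientation and has $z_i$ as an isolated fixed point. So a short arc of $\Gamma$ to the right of $z_i$ converges monotonically to $z_i$ under forward or backward iteration. This arc lies on the local stable or unstable manifold. That manifold is transversal, because $\Gamma$ crosses the level sets of $s_+$ at a positive angle.

Suppose it is the unstable one. The backward orbit of its piece $C$ is unperturbed, so $C\subset\Gamma$ by invariance. Since $s_+$ is a coordinate on $\Gamma$, the piece $C$ is the entire part of $\Gamma$ that bounces in $J_i$. It lies between consecutive periodic points of $\Gamma$ and is disjoint from $\mathcal M_\delta^{-N}C$. Hence it is a wandering interval.

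It follows that $\mathcal M_\delta C\subset Z$, where

$$Z=\big\{y:\ s_-(y)\in J_i,\ \text{ and for all }k\ge0,\ \ \mathcal M_\delta^ky\in\mathcal N_{0.7r}\text{ and }s_+(\mathcal M_\delta^ky)\notin J_i\big\}.$$

The set $Z$ does not depend on $\delta_i$. None of its points returns to it, because $s_-\circ\mathcal M_\delta=s_+$. By Poincaré recurrence, $|Z|=0$.

Let $y_*\in C$ bounce at the midpoint of $J_i$. Varying $\delta_i$ rotates the normal line there. This moves $\mathcal M_\delta y_*$ with nonzero speed along a level curve of $s_-$. Varying $y$ along $C$ moves $\mathcal M_\delta y$ across that level curve. So the map $(\delta_i,y)\mapsto\mathcal M_\delta y$, $y\in C$, is a local diffeomorphism at $(0,y_*)$.

Near $(0,y_*)$, the preimage of $Z$ is therefore null. It contains a whole segment $\{\delta_i\}\times\{y\text{ near }y_*\}$ for each $\delta_i$ under consideration. These $\delta_i$ thus form a null set.

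In the stable case, $\Gamma$ contains $\mathcal MC$, whose forward orbit is unperturbed. The same argument applies to $\mathcal MC$ and $\mathcal M_\delta^{-1}$, with $s_+$ and $s_-$ exchanged. This proves Claim B.

By the two claims, $r$ is obstructed for $\Sigma_\delta$ for almost every small $\delta$. ∎

### 8.3 Proof of Theorem 3

For each open interval $I$ with rational endpoints, let $O_I$ be the open set of curves that have an obstructed radius in $I$. Its boundary $\partial O_I$ is closed and nowhere dense. The curves outside $\bigcup_I\partial O_I$ therefore form a residual set.

Let $\Sigma$ be such a curve, and suppose that $r\in I$ admits a smooth bisecting sheet. Lemmas 6 and 7 give $\Sigma\in\overline{O_I}$, and hence $\Sigma\in O_I$. Since $I\ni r$ was arbitrary, $r$ is a limit of obstructed radii of $\Sigma$ itself.

The radii admitting a smooth bisecting sheet thus lie in the boundary of an open set, so they are nowhere dense. By Theorem 2 they accumulate at $0$, and therefore so do the obstructed intervals. ∎
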